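# Well-Conditioned Interactions: Sharp Order Thresholds for Multilinear Systems with a Known Sparsity Pattern

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how high the order of a sparse multilinear system can be before its sparsity pattern affects the number of random measurements needed to identify it. The pattern of $S$ interactions is known, the inputs are independent symmetric signs, and $K$ measurements are taken with $K/S\to\kappa>1$. For every pattern whose interactions share one order $D\le(1-\epsilon)\log_2S$, we show that the smallest eigenvalue of the Gram matrix converges in probability to $(1-\kappa^{-1/2})^2$, as it does for a linear system. At order $\log_2S$, some patterns require a constant multiple of $S\log S$ measurements. If all orders up to $D$ are allowed, the transition moves to $\frac12\log_2S$. The main step is an uncertainty principle for sparse homogeneous polynomials, proved using the polynomial Freiman–Ruzsa theorem.**

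## I. Introduction

Suppose that a screening experiment has produced a list of $S$ groups of genes that may interact. To find the strength of each interaction, one perturbs the genes at random and fits a multilinear model to the responses. If each group is a single gene, slightly more than $S$ experiments give a stable fit. Larger groups overlap, so the columns of the sensing matrix become dependent.

Nazer and Nowak [1] studied such systems by compressed sensing and asked whether the pattern of overlaps affects the sensing requirements. One of their bounds grows like $S^\alpha$, where $\alpha$ is the combinatorial dimension of the pattern. They also simulated the Gram matrices of individual patterns with $K=5S$ measurements, and found smaller minimum eigenvalues at orders two and three than at order one [1, Fig. 1].

We determine how far the guarantee for an individual pattern can be improved. For interactions of a common order, the limit of the linear case holds for every pattern up to order $(1-o(1))\log_2S$. An example shows that it fails at order $\log_2S$. In particular, the three simulated curves in [1] have the same limit, $(1-5^{-1/2})^2\approx0.306$.

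The bounds of [1] are unchanged if lower-order terms are allowed [1, Remark 1]. The sharp threshold does change: it drops by a factor of two. Our positive results concern one pattern at a time and do not give a restricted isometry property (RIP) over all patterns. Our lower bounds apply whether or not the pattern is known.

### A. Related Work

For independent entries, the limit of the smallest eigenvalue is due to Bai and Yin [2]. For complete tensor models, the Marchenko–Pastur law was proved in [3], and convergence of the extreme eigenvalues at fixed order in [4]. Luh [5] found the exact rank threshold for the complete Boolean pattern of fixed order. The general results of [6], [7] assume concentration of projections or quadratic forms of a row. This already fails for the pattern $\{a_1a_j,a_2a_j:j\ge3\}$, for which a quadratic form of bounded norm equals $a_1a_2S/2$.

For an arbitrary pattern, the matrix Chernoff bound [8] shows that $O(S\log S)$ measurements suffice. Oliveira's theorem [9] and hypercontractivity give $O(9^DS)$. Tropp's comparison theorem [10] is often sharper, but its error involves the fourth-moment constant multiplied by $\log S$. For the patterns treated here, that constant can be of order $S/\sqrt{\log S}$. Weinberger [11] showed that, for noisy regression, a factor exponential in $D$ is necessary if the model may be any subspace of degree-$D$ polynomials. Our subspaces are spanned by monomials.

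For the RIP of subsampled Hadamard matrices, see the upper bound in [12] and the lower bound in [13]. Our first example is the coupon-collector obstruction of [14], written with monomials of equal order.

Our uncertainty principle uses sparsity and degree together. The Donoho–Stark principle [15] uses only sparsity, and that of Polyanskiy and Samorodnitsky [16] uses the degree and the number of variables. The tools in our proofs are credited where they appear.

## II. Problem Statement

The input $a$ is uniform on $\Omega=\{-1,1\}^M$. An *interaction* is a vector $e\in\mathbb F_2^M$. Its *order* is its Hamming weight $|e|$, and its monomial is $\chi_e(a)=\prod_{i:e_i=1}a_i$. A *pattern* is a set $\mathcal T$ of $S$ interactions. The system with coefficients $\mathbf x\in\mathbb R^{\mathcal T}$ has output

$$f_{\mathbf x}(a)=\sum_{e\in\mathcal T}x_e\chi_e(a).$$

We observe the output at $K$ independent inputs $a^{(1)},\dots,a^{(K)}$. Let $\mathbf v(a)=S^{-1/2}(\chi_e(a))_{e\in\mathcal T}$. This is a unit vector, and $\mathbb E[\mathbf v\mathbf v^T]=\mathbf I/S$. The Gram matrix of the normalized sensing matrix is

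$$\mathbf G=\frac SK\sum_{k=1}^K\mathbf v(a^{(k)})\mathbf v(a^{(k)})^T .$$

The measurements determine $\mathbf x$ if and only if $\mathbf G$ is nonsingular. Least squares then amplifies an error in the normalized measurements by at most $\lambda_{\min}(\mathbf G)^{-1/2}$.

Throughout, $\log$ has base 2, and

$$n=\log S,\qquad d=\lfloor n\rfloor .$$

Limits are taken along arbitrary sequences of patterns with $S\to\infty$, with no restriction on $M$. "With high probability" means with probability tending to one. The letters $c,C$ denote positive absolute constants.

## III. Summary of Main Results

**Theorem 1:** Let $K/S\to\kappa\in(1,\infty)$. Assume that one of the following holds.

(a) All interactions have the same order $D\le n-n^{3/4}$.

(b) All interactions have order at most $n/2-n^{3/4}$.

(c) For a fixed $\epsilon>0$, the orders are at most $(1-\epsilon)n$ and take at most $n^{1/2-\epsilon}$ distinct values.

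Then $\lambda_{\min}(\mathbf G)\to(1-\kappa^{-1/2})^2$ in probability.

The next theorem marks the limits of these hypotheses.

**Theorem 2:** There are patterns of $S$ interactions with the following properties, each holding with high probability.

(a) For any $D\ge d$, all orders equal $D$, and $\mathbf G$ is singular if $K\le(1-\epsilon)2^d\ln2^d$ for a fixed $\epsilon>0$.

(b) For any $h\le d/2$ with $h/\sqrt n\to\infty$, all orders lie in $[d/2-h,d/2+h]$, and $\mathbf G$ is singular if $K\le2^dh^2/d$.

(c) For any $D\ge n/2+\log n$, all orders equal $D$, and for $K\ge S$,
$$\lambda_{\max}(\mathbf G)\ge\frac SK\Big\lfloor\frac n{2\log n}\Big\rfloor .$$

Since $2^d>S/2$, parts (a) and (b) rule out identification at every fixed ratio $K/S$. The critical order is therefore $(1+o(1))\log S$ for a common order and $(\frac12+o(1))\log S$ for mixed orders. Part (b) also shows that the exponent $1/2$ in Theorem 1(c) cannot be increased.

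Part (c) shows that Theorem 1(a) cannot be obtained from a two-sided isometry bound. For $D$ between the two thresholds, that pattern is stably identified from $(1+\epsilon)S$ measurements. Yet it needs $cS\log S/\log\log S$ measurements to have an isometry constant below one.

The proof of Theorem 1 rests on the following quantity.

*Definition 1:* The *concentration* of $\mathcal T$ at scale $L$ is

$$\zeta(L)=\max\big\{\mathbb E[f_{\mathbf x}^2\mathbf 1_{\mathcal E}]:\ \|\mathbf x\|_2=1,\ \mathcal E\subseteq\Omega,\ \mathbb P(\mathcal E)\le L/S\big\}.$$

The Donoho–Stark bound is $\zeta(L)\le L$, which gives no information for $L\ge1$.

**Theorem 3:** Fix $b\ge1$. Suppose that the orders in $\mathcal T$ are at most $D$ and take at most $w$ distinct values.

(a) If $D\le n-n^{3/4}$, then $\zeta(n^b)\le w\,n^{o(1)}/\sqrt{n-D}$.

(b) If $D\le n/2-n^{3/4}$, then $\zeta(n^b)\le1/n$ for all large $S$.

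Both bounds are uniform in $\mathcal T$ and $M$.

Section IV proves Theorem 2. Sections V and VI prove Theorem 3, and Section VII deduces Theorem 1.

## IV. Patterns That Require More Measurements

Each construction specifies a core of at most $S$ interactions. If the core is smaller than $S$, we complete it with interactions of a permitted order on fresh inputs. A linear dependence among the core columns makes $\mathbf G$ singular.

We use a standard fact about balls thrown independently into bins [17]. The events that different bins are empty are negatively correlated, and so are the events that they hold at least $r$ balls. The number of bins of either kind thus has variance at most its mean. If the mean diverges, this number exceeds half its mean with high probability.

*Proof of Theorem 2:* (a) Take $d$ disjoint pairs of inputs and a further set of $D-d$ inputs. The core consists of the $2^d$ interactions that contain this set and exactly one input from each pair. Up to sign, a row of the core is determined by the $d$ products within the pairs, which are uniform on $\{-1,1\}^d$. The expected number of values missed by the measurements is $2^d(1-2^{-d})^K\to\infty$. Hence the core has rank less than $2^d$ with high probability.

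(b) The core consists of all interactions on $d$ inputs with order in $[d/2-h,d/2+h]$. By Hoeffding's inequality, it has at least $2^d-2^{d+1}e^{-2h^2/d}$ members. Its rank is at most the number of distinct values of these $d$ inputs in the sample. The expected number of missed values is at least $(1-o(1))2^de^{-h^2/d}$. This diverges, as does its ratio to $2^{d+1}e^{-2h^2/d}$. So the core is rank deficient with high probability.

(c) Let $q$ be the least integer with $\binom{2q}q\ge S$. Then $P=4^q$ satisfies $S\le P\le CS\sqrt n$, so $q\le D$ for large $S$. Take $S$ interactions of order $q$ on $2q$ inputs, and add the same $D-q$ fresh inputs to each.

Put $r=\lfloor n/(2\log n)\rfloor$. Among the first $S$ measurements, a given value of the $2q$ inputs occurs at least $r$ times with probability at least

$$\binom SrP^{-r}(1-1/P)^S\ge\frac14\Big(\frac S{rP}\Big)^r\ge S^{-3/4-o(1)}.$$

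There are $P\ge S$ values, so with high probability one of them occurs at least $r$ times. The corresponding vectors $\mathbf v$ agree up to sign, which gives $\lambda_{\max}(\mathbf G)\ge rS/K$. ■

The core in (a) is an affine subspace of $\mathbb F_2^M$, and the core in (b) fills almost all of one. Theorem 3 will follow because a single order below $\log S$ occupies only a small part of any comparably large affine subspace.

## V. Character Sums over Affine Subspaces

For a linear subspace $U\subseteq\mathbb F_2^M$, let $\operatorname{supp}U$ be the set of coordinates that do not vanish identically on $U$. Define

$$\sigma(U)=\max_{U'\subseteq U}\big(2\dim U'-|\operatorname{supp}U'|\big),$$

where $U'$ ranges over linear subspaces.

Linial and Samorodnitsky [18] used character sums to show that, in a linear code of fixed rate above $1/2$, only a vanishing fraction of the words can have the same weight. We need the following version of that idea.

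**Lemma 1:** For every coset $V$ of $U$, every $a\in\Omega$ and every real $\phi$,

$$\Big|\frac1{|V|}\sum_{e\in V}\exp(\mathrm i\phi|e|)\chi_e(a)\Big|\le\max\{|\cos(\phi/2)|,|\sin(\phi/2)|\}^{\sigma(U)}.$$

*Proof:* By splitting $V$ into cosets of a maximizing subspace, we may assume that $U$ itself attains the maximum. Let $I=\operatorname{supp}U$, and regard the coordinates in $I$ as linear functionals on $U$.

For $I'\subseteq I$, the subspace of $U$ on which $I'$ vanishes has codimension $\operatorname{rank}I'$, and its support lies in $I\setminus I'$. Maximality gives $|I'|\le2\operatorname{rank}I'$. The Rado–Horn theorem [19] states that a family of vectors satisfying this inequality for all subfamilies is the union of two linearly independent families. Extend these to bases $B_1,B_2\subseteq I$ of the dual space of $U$. Then

$$B_1\cup B_2=I,\qquad |B_1\cap B_2|=2\dim U-|I|=\sigma(U).$$

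Write $e=e_0+u$ with $u\in U$. Up to a constant of modulus one, the summand is $\prod_{i\in I}h_i(u_i)$, where the two Fourier coefficients of $h_i:\mathbb F_2\to\mathbb C$ have moduli $|\cos(\phi/2)|$ and $|\sin(\phi/2)|$ in some order. The average of this product over $U$ is

$$\sum_{y\in U^\perp}\prod_{i\in I}\hat h_i(y_i),$$

where $U^\perp$ is taken in $\mathbb F_2^I$.

Bound each factor with $i\in B_1\cap B_2$ by the larger modulus. The other indices form the disjoint sets $I\setminus B_1$ and $I\setminus B_2$. Since $B_j$ is independent, a vector $y\in U^\perp$ is determined by its coordinates in $I\setminus B_j$. Hence

$$\sum_{y\in U^\perp}\prod_{i\in I\setminus B_j}|\hat h_i(y_i)|^2\le1,\qquad j=1,2.$$

The Cauchy–Schwarz inequality completes the proof. ■

## VI. An Uncertainty Principle for Sparse Interactions

The *additive energy* of a set is the number of solutions of $e_1+e_2=e_3+e_4$ in it. The next statement combines the Balog–Szemerédi–Gowers theorem [20] with the polynomial Freiman–Ruzsa theorem of Gowers, Green, Manners and Tao [21].

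**Theorem 4 ([20], [21]):** There is an absolute constant $C_0\ge1$ with the following property. If $Q\ge2$ and a nonempty set $\mathcal A\subseteq\mathbb F_2^M$ has additive energy at least $|\mathcal A|^3/Q$, then some coset of a subspace of size at most $|\mathcal A|$ contains at least $Q^{-C_0}|\mathcal A|$ points of $\mathcal A$.

*Proof of Theorem 3:* Put $L=n^b$. Implied constants may depend on $b$. Fix a unit vector $\mathbf x$ and a set $\mathcal E$ with $\mathbb P(\mathcal E)\le L/S$ and $f_{\mathbf x}\mathbf 1_{\mathcal E}\ne0$. Let $g$ be $f_{\mathbf x}\mathbf 1_{\mathcal E}$ normalized in $L^2(\Omega)$, and define

$$m(e)=(\mathbb E[g\chi_e])^2 .$$

By Parseval's identity, $m$ is a probability measure on $\mathbb F_2^M$. Also,

$$\mathbb E[f_{\mathbf x}^2\mathbf 1_{\mathcal E}]=(\mathbb E[f_{\mathbf x}g])^2\le m(\mathcal T),$$

so it suffices to bound $m(\mathcal T)$. Since $g$ is supported on $\mathcal E$,

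$$\|g\|_1\le(L/S)^{1/2},\qquad\|g\|_{4/3}\le(L/S)^{1/4},\qquad m(e)\le L/S.\tag{1}$$

For independent inputs $a,a'$ with coordinatewise product $aa'$,

$$m(e)=\mathbb E[g(a)g(a')\chi_e(aa')].\tag{2}$$

*Step 1: Extracting affine pieces.* Put $Q=L^3n^4$ and $J=Q^{C_0+1}$. While some coset of a $d$-dimensional subspace contains at least $S/J$ of the remaining points of $\mathcal T$, remove those points. This gives at most $J$ disjoint pieces $\mathcal T_j$, $j\ge1$, and a remainder $\mathcal T_0$. Each piece lies in a coset of a $d$-dimensional subspace $U_j$.

The remainder has additive energy at most $S^3/Q$. Otherwise $|\mathcal T_0|\ge S/Q$, and Theorem 4 would supply another piece after its subspace is enlarged to dimension $d$. This energy equals $\|\Phi\|_4^4$, where $\Phi=\sum_{e\in\mathcal T_0}\chi_e$. By (1), (2) and Hölder's inequality,

$$m(\mathcal T_0)\le\|g\|_1\|g\|_{4/3}\|\Phi\|_4\le(L^3/Q)^{1/4}=1/n.\tag{3}$$

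*Step 2: Finding subspaces of small support.* We use the entropy proof of Chang's lemma [22]. Fix $j\ge1$, let $Z$ be uniform on $\mathcal T_j$, and put $\beta=n^{-1/3}$. Call coordinate $i$ *rare* if $\mathbb P(Z_i=1)\le1/2-\beta$. Since $|Z|\le D$, at most $D/(1/2-\beta)=2D+O(n^{2/3})$ coordinates are not rare.

Let $k$ be the rank of the rare coordinates as functionals on $U_j$. Then $Z$ is determined by $k$ rare coordinates and $d-k$ further bits. A rare coordinate has entropy at most $1-2\beta^2$ bits, so the entropy of $Z$ satisfies

$$d-\log J\le H(Z)\le d-2\beta^2k.$$

Thus $k=O(n^{2/3}\log n)$. The subspace $U_j'\subseteq U_j$ on which all rare coordinates vanish satisfies

$$\dim U'_j\ge n-O(n^{2/3}\log n),\qquad|\operatorname{supp}U'_j|\le2D+O(n^{2/3}).\tag{4}$$

If $D\le n/2-n^{3/4}$, then (4) contradicts $\dim U_j'\le|\operatorname{supp}U_j'|$ for large $S$. In that case there are no pieces, and (3) proves part (b).

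For part (a), put $\Delta=n-D\ge n^{3/4}$. For large $S$, (4) gives

$$\sigma(U_j)\ge\Delta\qquad\text{for all }j\ge1.\tag{5}$$

*Step 3: Choosing nearly disjoint covers.* The cosets containing different pieces may overlap heavily, so we cannot simply add their masses. We use a Vitali selection on the subspaces. The function

$$\rho(j,l)=d-\dim(U_j\cap U_l)$$

is symmetric and satisfies the triangle inequality. Write

$$\mu=\sum_{j\ge1}m(\mathcal T_j),\qquad\mu_j(r)=\sum_{l\ge1:\ \rho(j,l)\le r}m(\mathcal T_l).$$

We may assume $\mu>0$. Call $j$ *heavy* if $m(\mathcal T_j)\ge\mu/(2J)$. The heavy pieces have total mass at least $\mu/2$. Set

$$k_0=\lceil\sqrt{\log n}\,\rceil,\qquad r_0=\lceil\log J\rceil,\qquad r_*=8^{k_0}r_0,\qquad\Gamma=(2J)^{1/k_0}.$$

Since $J$ is a fixed power of $n$, both $r_*$ and $\Gamma$ are $n^{o(1)}$.

Every heavy $j$ has a radius $r_j\in\{r_0,8r_0,\dots,8^{k_0-1}r_0\}$ with $\mu_j(8r_j)\le\Gamma\mu_j(r_j)$. Otherwise $\mu_j(r_*)>\Gamma^{k_0}m(\mathcal T_j)\ge\mu$, which is impossible.

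Go through the heavy indices in order of decreasing radius. Keep $j$ if $\rho(j,l)>4(r_j+r_l)$ for every $l$ already kept. Let $\mathcal J$ be the set of kept indices. Every heavy index is within distance $8r_j$ of some $j\in\mathcal J$, so

$$\mu\le2\Gamma\sum_{j\in\mathcal J}\mu_j(r_j).\tag{6}$$

For $j\in\mathcal J$, define

$$\mathcal H_j=\bigcup_{l\ge1:\ \rho(j,l)\le r_j}(\mathcal T_l+U_j).$$

A coset of $U_l$ meets $2^{\rho(j,l)}$ cosets of $U_j$. Hence $\mathcal H_j$ is a disjoint union of at most $J2^{r_j}$ cosets of $U_j$.

For distinct $j,l\in\mathcal J$, a coset of $U_j$ and a coset of $U_l$ share at most $2^{d-\rho(j,l)}\le S2^{-4(r_j+r_l)}$ points. By (1),

$$m(\mathcal H_j\cap\mathcal H_l)\le LJ^22^{-3(r_j+r_l)}\le J^{-3}.$$

There are at most $J^2$ pairs, and therefore

$$\sum_{j\in\mathcal J}m(\mathcal H_j)\le2.\tag{7}$$

*Step 4: Bounding the mass of one order.* For $j\in\mathcal J$, let

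$$\psi_j(\phi)=\sum_{e\in\mathcal H_j}m(e)\exp(\mathrm i\phi|e|),\qquad\phi_0=\sqrt{32r_*/\Delta}=o(1).$$

If $\phi$ has distance at least $\phi_0$ from $\pi\mathbb Z$, the maximum in Lemma 1 is at most $\cos(\phi_0/2)\le\exp(-\phi_0^2/8)$. Insert (2) into $\psi_j$ and apply Lemma 1 to each coset in $\mathcal H_j$. Using (1) and (5), we obtain for such $\phi$

$$|\psi_j(\phi)|\le\frac LS|\mathcal H_j|\exp(-4r_*)\le LJ2^{-3r_*}\le\frac1{nJ}.$$

The remaining angles make up a fraction at most $\phi_0$ of the circle, and there $|\psi_j|\le m(\mathcal H_j)$. By Fourier inversion, the interactions of any one order in $\mathcal H_j$ have mass at most $\phi_0m(\mathcal H_j)+1/(nJ)$.

The pieces counted by $\mu_j(r_j)$ are disjoint, lie in $\mathcal H_j$, and together use at most $w$ orders. Thus (6) and (7) give

$$\mu\le2\Gamma w\,(2\phi_0+1/n)=w\,n^{o(1)}/\sqrt\Delta .$$

Adding (3) proves part (a). ■

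*Remark 1:* Take all interactions of order $D$ on $2D$ inputs, with equal coefficients. The all-ones input carries a fraction $S/4^D\ge c/\sqrt n$ of $\mathbb E[f_{\mathbf x}^2]$. For this pattern, Theorem 3(a) is sharp up to the factor $n^{o(1)}$.

## VII. The Smallest Eigenvalue from the Uncertainty Principle

We first select inputs independently. Let $\xi_a$, $a\in\Omega$, be independent Bernoulli variables of mean $\theta\in(0,1)$, and put

$$\mathbf W=\sum_{a\in\Omega}\xi_a\mathbf v(a)\mathbf v(a)^T,\qquad t=\theta|\Omega|/S.$$

The next lemma bounds $\mathbf W$ on vectors that are low-degree polynomials in the selectors. Its starting identity is a discrete form of the Fock space representation of a Poisson process [23].

**Lemma 2:** If $\Psi$ is an $\mathbb R^{\mathcal T}$-valued polynomial in $(\xi_a)$ of degree at most $p$, where $p\ge1$, then

$$\big(\mathbb E[\Psi^T\mathbf W\Psi]\big)^{1/2}\ge\Big(\sqrt{t(1-\zeta(p^5))}-\sqrt{1+1/p}\Big)\big(\mathbb E\|\Psi\|_2^2\big)^{1/2}.$$

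*Proof:* Expand $\Psi$ in the orthonormal product basis:

$$\Psi=\sum_{I\subseteq\Omega}F_I\prod_{a\in I}\frac{\xi_a-\theta}{\sqrt{\theta(1-\theta)}}.$$

Here $F_I=0$ for $|I|>p$, and $\mathbb E\|\Psi\|_2^2=\sum_I\|F_I\|_2^2$. Conditioning on $\xi_a=1$ in each term of $\mathbf W$ gives

$$\mathbb E[\Psi^T\mathbf W\Psi]=\sum_I\sum_{a\notin I}\Big(\sqrt\theta\,\langle\mathbf v(a),F_I\rangle+\sqrt{1-\theta}\,\langle\mathbf v(a),F_{I\cup\{a\}}\rangle\Big)^2.\tag{8}$$

Call $a$ and $a'$ *close* if $|\langle\mathbf v(a),\mathbf v(a')\rangle|\ge p^{-2}$. Let $\mathcal N(I)\supseteq I$ be the set of inputs close to some member of $I$. Since $\mathbb E_a\langle\mathbf v(a),\mathbf v(a')\rangle^2=1/S$, Markov's inequality gives $\mathbb P(\mathcal N(I))\le p^5/S$ for $|I|\le p$.

All terms of (8) are nonnegative, so we may keep only those with $a\notin\mathcal N(I)$. By Definition 1,

$$\sum_I\sum_{a\notin\mathcal N(I)}\theta\langle\mathbf v(a),F_I\rangle^2\ge t(1-\zeta(p^5))\sum_I\|F_I\|_2^2.$$

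For the second summand, group the pairs $(I,a)$ by $I'=I\cup\{a\}$. Only sets with $|I'|\le p$ contribute, and $a$ ranges over the members of $I'$ that are close to no other member. By Geršgorin's theorem, the matrix of inner products of these vectors $\mathbf v(a)$ has norm at most $1+1/p$. Hence

$$\sum_I\sum_{a\notin\mathcal N(I)}\langle\mathbf v(a),F_{I\cup\{a\}}\rangle^2\le(1+1/p)\sum_{I'}\|F_{I'}\|_2^2.$$

The triangle inequality in $\ell_2$ finishes the proof. ■

We pass to eigenvalues by taking traces of Chebyshev polynomials, a standard device at spectral edges (see, e.g., [24]).

**Lemma 3:** If $t\to\kappa\in(1,\infty)$ and $\zeta(n^{15})\to0$, then for every fixed $\epsilon\in(0,1)$, with high probability $\lambda_{\min}(\mathbf W)\ge(\sqrt\kappa-1)^2-2\epsilon$.

*Proof:* Put $p=\lfloor n^3\rfloor$. The coefficient in Lemma 2 is positive for large $S$, and its square $\ell$ tends to $(\sqrt\kappa-1)^2$. Let $T_p$ be the Chebyshev polynomial of degree $p$, and put

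$$P(y)=T_p\Big(1-\frac{y-\ell}{6p}\Big),\qquad h(y)=(y-\ell)P(y)^2.$$

Each column of $P(\mathbf W)$ has degree at most $p$ in the selectors. Summing the squared bound of Lemma 2 over the columns gives

$$\mathbb E\operatorname{tr}h(\mathbf W)\ge0.\tag{9}$$

We bound $h$ on three ranges.

1. For $y\le\ell$ we have $h(y)\le0$. If $y\le\ell-\epsilon$, the inequality $T_p(1+s)\ge\frac12(1+\sqrt{2s})^p$ gives $h(y)\le-\frac\epsilon4\exp(c\sqrt{\epsilon p})$.
2. For $\ell\le y\le\ell+12p$ we have $|P(y)|\le1$, so $h(y)\le12p$.
3. For larger $y$, use $|T_p(s)|\le(2|s|)^p$ for $|s|\ge1$. This gives $h(y)\le y^{2p+1}/(3p)^{2p}\le y^{2p+1}/(2p+1)!\le e^y$.

For independent symmetric matrices, $\mathbb E\operatorname{tr}\exp(\sum\mathbf Y_a)\le\operatorname{tr}\exp(\sum\ln\mathbb E\exp\mathbf Y_a)$ [8, Lemma 3.4]. For $\mathbf Y_a=\xi_a\mathbf v(a)\mathbf v(a)^T$, we have $\ln\mathbb E\exp\mathbf Y_a\preceq2\theta\,\mathbf v(a)\mathbf v(a)^T$. Thus $\mathbb E\operatorname{tr}e^{\mathbf W}\le Se^{2t}$, and (9) yields

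$$\mathbb P\big(\lambda_{\min}(\mathbf W)\le\ell-\epsilon\big)\le\frac4\epsilon\,S\,(12p+e^{2t})\exp(-c\sqrt{\epsilon p}).$$

This tends to zero because $\sqrt p/\log S\to\infty$. ■

The matching upper bound comes from the bulk of the spectrum. Its proof is in the Appendix.

**Lemma 4:** If $K/S\to\kappa\in(1,\infty)$ and $\zeta(n)\to0$, then the empirical spectral distribution of $(K/S)\mathbf G$ converges weakly in probability to the Marchenko–Pastur law with support $[(\sqrt\kappa-1)^2,(\sqrt\kappa+1)^2]$.

*Proof of Theorem 1:* Under each of the three hypotheses, Theorem 3 gives $\zeta(n^{15})\to0$, uniformly in $M$. We may therefore add unused inputs and assume $|\Omega|\ge K^2$.

Extend the inputs to an infinite i.i.d. sequence. Let $K'$ be an independent Poisson variable with mean $K-K^{2/3}$. The distinct values among $a^{(1)},\dots,a^{(K')}$ form an independent Bernoulli selection with

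$$\theta=1-\exp\big(-(K-K^{2/3})/|\Omega|\big),$$

so $t\to\kappa$. With high probability $K'\le K$, and then $(K/S)\mathbf G\succeq\mathbf W$. Lemma 3 bounds the smallest eigenvalue of $(K/S)\mathbf G$ from below, and Lemma 4 bounds it from above. Thus it converges in probability to $(\sqrt\kappa-1)^2$. Dividing by $K/S$ proves the theorem. ■

## VIII. Extensions

Section VII uses the pattern only through $\zeta$. Theorem 3(a) therefore gives the conclusion of Theorem 1 more generally, whenever $D\le n-n^{3/4}$ and the number of distinct orders is at most $n^{-\epsilon}\sqrt{n-D}$ for a fixed $\epsilon>0$.

Our results locate both thresholds to within $O((\log S)^{3/4})$, but they do not describe the behavior inside these windows. They also leave open the rate of convergence in Theorem 1. That rate may depend on the pattern, which would account for the gaps seen at moderate $S$ in [1, Fig. 1].

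## Appendix

### A. Proof of Lemma 4

We follow the usual Stieltjes transform argument [25]. A symmetry of the inputs replaces concentration of general quadratic forms.

For a unit vector $\mathbf x$ we have $f_{\mathbf x}^2\le S$, and $\{f_{\mathbf x}^2>S/n\}$ has probability at most $n/S$. Hence, uniformly in $\mathbf x$,

$$\mathbb E[f_{\mathbf x}^4]\le S/n+S\zeta(n)=o(S).\tag{10}$$

Fix $z$ with $\operatorname{Im}z>0$. Write $\mathbf v_k=\mathbf v(a^{(k)})$ and $\mathbf R=(\sum_k\mathbf v_k\mathbf v_k^T-z\mathbf I)^{-1}$. Let $\mathbf R_k$ be the same resolvent with the $k$th term omitted. Put

$$q(a)=\mathbf v(a)^T\mathbf R\,\mathbf v(a),\qquad q_k(a)=\mathbf v(a)^T\mathbf R_k\mathbf v(a),\qquad s=\frac1S\mathbb E\operatorname{tr}\mathbf R.$$

Multiplying all inputs by a fixed element of $\Omega$ preserves their joint distribution and multiplies every $\mathbf v_k$ by the same diagonal sign matrix. Thus $\mathbb E q(a)$ does not depend on $a$. Averaging over $a$ shows that it equals $s$.

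The Sherman–Morrison formula gives

$$q_k(a)-q(a)=\frac{(\mathbf v(a)^T\mathbf R_k\mathbf v_k)^2}{1+q_k(a^{(k)})},\qquad\frac1{|1+q_k(a^{(k)})|}=|1-q(a^{(k)})|\le1+\frac1{\operatorname{Im}z}.$$

Condition on $\mathbf R_k$ and apply (10) to the real and imaginary parts of $\mathbf R_k\mathbf v(a)$. This shows that $\mathbb E|q_k(a)-q(a)|^2=o(1/S)$, uniformly in $a$. By the Efron–Stein inequality, $\mathbb E|q(a)-s|^2=o(1)$, again uniformly in $a$.

Averaging over $a$ gives $S^{-1}\operatorname{tr}\mathbf R-s\to0$ in $L^2$. Since $a^{(k)}$ is independent of $\mathbf R_k$, we also have $q_k(a^{(k)})-s\to0$ in $L^2$.

The mean eigenvalue of $\sum_k\mathbf v_k\mathbf v_k^T$ is $K/S$, so $\operatorname{Im}s$ is bounded away from zero. Taking expectations in the identity

$$S+z\operatorname{tr}\mathbf R=\sum_{k=1}^K\Big(1-\frac1{1+q_k(a^{(k)})}\Big)$$

now gives

$$1+zs=\kappa-\frac\kappa{1+s}+o(1).$$

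The limiting equation has a unique solution in the upper half-plane, namely the Stieltjes transform of the stated Marchenko–Pastur law [25]. Hence $S^{-1}\operatorname{tr}\mathbf R$ converges to that transform in probability for every such $z$, which proves the lemma. ■
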